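\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Exact Overestimation Threshold for Adaptive-Robust Control of Euler-Lagrange Systems with Prescribed Position Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous, model-free adaptive-robust controller is presented for fully actuated Euler-Lagrange (EL) systems with locally Lipschitz dynamics, unknown inertia, an unknown quadratic uncertainty bound and bounded disturbances. Position and velocity are measured exactly. The gain is compared with $K^*$, the least ultimate bound on the joint torques with which a clairvoyant input can keep the position and velocity errors within a constant tolerance. Let $\phi$ be positive, continuous and nondecreasing. If $\int_1^\infty k\,\phi(k)^{-3}dk<\infty$, the controller can be tuned so that errors and gain are uniformly ultimately bounded, the position error obeys a prescribed bound, and the ultimate gain is at most $K^*+\phi(K^*)$ plus a constant independent of the disturbance. If the integral diverges, no deterministic causal controller achieves this, even for a known plant consisting of a constant inertia. Thus an excess of order $(K^*)^{2/3}(\ln K^*)^p$ is attainable on this class exactly when $p>1/3$. The ultimate velocity error is allowed to depend on $K^*$, which is shown to be unavoidable. If the tolerance decays to zero, at most exponentially, tracking is asymptotically exact and the excess vanishes.
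\end{abstract}

\begin{IEEEkeywords}
Adaptive-robust control, Euler-Lagrange systems, Gain overestimation, Performance limits.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background}
\IEEEPARstart{A}{} robust controller that has no bound on its uncertainty must find its gain online. Too small a gain costs accuracy (underestimation), while too large a gain demands needless torque (overestimation). Adaptive sliding mode laws address this by letting the gain both rise and fall \cite{plestan}, \cite{utkin}, under constant bounds on the uncertainty or its derivative. For Euler-Lagrange (EL) systems the uncertainty grows with the state. Roy, Basu Roy and Kar \cite{roy} used the fact that its bound is linear in parameters (LIP) to design Adaptive Switching-gain based Robust Control (ASRC). Their main result, \cite[Theorem 2]{roy}, states that errors and gains are uniformly ultimately bounded (UUB). The bounds involve unknown constants, as does the ultimate bound of the later leakage law \cite{rbf}.

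Accuracy can now be fixed in advance by barrier functions \cite{obeid}, \cite{cruz}, funnel control \cite{irs}, \cite{bir} or deadzone-adapted damping \cite{dads}. Designs for EL systems include \cite{verginis}, which gives asymptotic tracking with a discontinuous input, and \cite{gupta}. When a saturation level is given, the error envelope can be widened to respect it \cite{berger}, \cite{trakas}. Separately, competitive control compares a causal controller with the best clairvoyant input, mainly for linear plants and additive costs \cite{shi}, \cite{goel}. Peak effort has been studied in this way for processor speed scaling \cite{bkp}.

\subsection{Motivation}
Consider a unit mass $\ddot q+d_s=\tau$ with $d_s=D_0+D_1\sin(\omega_dt)$ and $D_0,D_1\ge0$. The uncertainty bound is $D_0+D_1$. Yet the constant input $\tau=D_0$ admits the motion $q=D_1\omega_d^{-2}\sin(\omega_dt)$, which meets any fixed tolerance when $\omega_d$ is large. Even a perfect estimate of the uncertainty bound can therefore exceed the need by an arbitrary factor.

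Overestimation is accordingly measured here against the least torque amplitude $K^*$ that suffices for the disturbance which actually occurs. The question is how closely a causal controller can approach $K^*$ while guaranteeing a prescribed position accuracy.

\subsection{Contribution}
A Recentred Adaptive-Robust Control (RARC) law is proposed for the plants of \cite{roy} with locally Lipschitz dynamics. Like ASRC, it is continuous and uses only the position and velocity errors. Torque amplitude means the largest joint torque. The results are as follows.
\begin{itemize}
\item Errors and gain are globally UUB, and the position error obeys a transient bound that depends on neither the plant nor the disturbance (Theorem \ref{th:main}).
\item For a constant tolerance, the ultimate gain is at most $K^*+\phi(K^*)$ plus a disturbance-independent constant. Here $\phi$ is any preassigned positive, continuous, nondecreasing function with
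\begin{equation}\label{test}
\int_1^\infty \frac{k}{\phi(k)^3}\,dk<\infty .
\end{equation}
For a tolerance that decays to zero at most exponentially, the errors tend to zero and the ultimate gain is at most the corresponding $K^*$ (Theorem \ref{th:main}).
\item For a constant tolerance, (\ref{test}) is necessary for every deterministic causal controller with a disturbance-independent position bound, already when the plant is a constant inertia (Theorem \ref{th:low}).
\end{itemize}
The benchmark $K^*$ restricts both position and velocity errors, whereas the velocity bound of RARC grows with $K^*$. Theorem \ref{th:low} shows that such growth cannot be avoided.

\subsection{Organization and Notations}
Section II contains the design, its analysis and the converse. Section III specializes the results to a wheeled mobile robot (WMR), and Section IV concludes.

The Euclidean norm and its induced norm are written $\|\cdot\|$. Further, $\|w\|_1=\sum_i|w_i|$, $\|w\|_\infty=\max_i|w_i|$ and $\|w\|_M^2=w^TMw$. The map $\sat$ clips each component to $[-1,1]$. Upper limits are taken as $t\to\infty$ and ignore null sets. Differential relations hold almost everywhere.

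\section{Controller Design}
\subsection{Problem Formulation}
The plant is
\begin{equation}\label{sys}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)+f(\dot q)+d_s=\tau,\qquad q,\tau\in\mathbb R^n .
\end{equation}
The inertia $M$ is symmetric and $C^1$, the maps $C,g,f$ are locally Lipschitz, and $d_s(t)$ is measurable. As in \cite{roy}, the following hold with unknown positive constants.

\noindent\textbf{Property 1:} $\dot M-2C$ is skew symmetric, that is, $\dot M=C+C^T$.\\
\textbf{Property 2:} $\|g(q)\|\le g_b$, $\|f(\dot q)\|\le f_b\|\dot q\|$ and $\|d_s(t)\|\le\bar d$.\\
\textbf{Property 3:} $\mu_1I\le M(q)\le\mu_2I$.\\
\textbf{Property 4:} $\|C(q,\dot q)\|\le C_b\|\dot q\|$.

The reference $q^d$ and its first two derivatives are bounded. For a symmetric positive definite $\Omega$, put $e=q-q^d$, $e_f=\dot e+\Omega e$ and $\xi=[e^T~\dot e^T]^T$. Then (\ref{sys}) reads
\begin{equation}\label{mom}
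\frac{d}{dt}(Me_f)=\tau-d_s+h(t,\xi),\qquad
h\triangleq(C+C^T)e_f-C\dot q-g-f-M\ddot q^d+M\Omega\dot e .
\end{equation}

\textbf{Characterization of the uncertainty:} Properties 2--4 bound $\|h\|$ by a quadratic polynomial in $\|\xi\|$, which is the LIP structure of \cite{roy}. Using this for $\|\xi\|>1$ and local Lipschitz continuity for $\|\xi\|\le1$ gives a constant $\theta$, independent of $d_s$, such that
\begin{equation}\label{lip}
\|h(t,\xi)-h(t,0)\|\le\theta(\|\xi\|+\|\xi\|^2).
\end{equation}

\textbf{The required gain:} The designer selects a $C^1$ tolerance $\psi:[0,\infty)\to(0,1]$ and $\nu\ge0$ with
\[
0\le-\dot\psi\le\nu\psi,\qquad \alpha\triangleq\lambda_{\min}(\Omega)-\nu>0 .
\]
Examples are $\psi\equiv\varpi$ and $\psi=\varpi\exp(-\nu t)$. A \emph{motion} is a pair $(q^\circ,\tau^\circ)$, with $\dot q^\circ$ locally absolutely continuous, that solves (\ref{sys}) for the given $d_s$. Its errors are $e^\circ,e_f^\circ,\xi^\circ$. For $R>0$ define
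\begin{equation}\label{Kstar}
K_R^*\triangleq\inf\big\{\limsup\|\tau^\circ\|_\infty:\ (q^\circ,\tau^\circ)\text{ is a motion with }\|\xi^\circ(t)\|\le R\psi(t)\text{ for all large }t\big\}.
\end{equation}
These motions may start anywhere and may use the model and the whole future of $d_s$. One of them is $(q^d,\tau^d)$ with the bounded input $\tau^d=d_s-h(t,0)$, so $K_R^*$ is finite.

A \emph{margin} is a continuous nondecreasing function $\phi:[0,\infty)\to(0,\infty)$.

\subsection{Recentred Adaptive-Robust Control (RARC)}
Let $\phi$ be a margin satisfying (\ref{test}), and let $\delta\triangleq\alpha/(9\alpha+\|\Omega\|)\le1/10$. RARC uses two $C^1$ functions $\beta,L$ on $[8,\infty)$ and the gain profile $F(\ell)\triangleq\ell^2\beta(\ell)$. They are required to satisfy
\begin{align}
&\beta\ge2\alpha,\qquad 0\le\ell\beta'\le2\beta,\qquad \frac{\ell}{\beta}\le\delta,\qquad \int_8^\infty\frac{d\ell}{\beta}\le\delta, \label{D1}\\
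&1\le L\le\ell^{1/3},\qquad 0\le L'\le1,\qquad \lim_{\ell\to\infty}L(\ell)=\infty, \label{D2}\\
&F(\ell)L(\ell)/\ell=o\big(\phi(F(\ell))\big)\quad\text{as }\ell\to\infty . \label{D3}
\end{align}
No plant data occur in these conditions.

\begin{lemma}\label{le:design}
If a margin $\phi$ satisfies (\ref{test}), then functions satisfying (\ref{D1})--(\ref{D3}) exist.
\end{lemma}
\begin{proof}
Write $k=\exp(s)$ and $a(s)=k^2/\phi(k)^3$. By (\ref{test}), $a$ is integrable on $[0,\infty)$. The function $\chi(s)=(\int_s^\infty a)^{-1/2}$ increases to infinity, and $\chi a$ is still integrable. Define on $\mathbb R$
\[
b(s)=\int_0^\infty\chi(t)a(t)\exp(-|s-t|/4)\,dt .
\]
Then $b$ is positive, bounded, integrable and $C^1$, with $|b'|\le b/4$. Monotonicity of $\phi$ gives $a(t)\ge\exp(-2)a(s)$ on $[s-1,s]$. Hence $b(s)/a(s)\ge\exp(-9/4)\chi(s-1)$ for $s\ge1$, and this tends to infinity.

The map $k\mapsto\ell=(k\,b(\ln k))^{1/3}$ satisfies $d\ln\ell/d\ln k\in[1/4,5/12]$, so it is an increasing bijection of $(0,\infty)$. Let $F_0$ be its inverse and $\beta_0=F_0/\ell^2$. Then
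\[
0\le\ell\beta_0'\le2\beta_0,\qquad \frac{\ell}{\beta_0}=b(s),\qquad
\int_8^\infty\frac{d\ell}{\beta_0}\le\int_{\mathbb R}b,\qquad
\frac{F_0}{\ell\,\phi(F_0)}=\Big(\frac{a(s)}{b(s)}\Big)^{1/3}\to0 .
\]
Thus $\beta=N\beta_0$ satisfies (\ref{D1}) for large $N\ge1$. Since $\phi(F)\ge\phi(F_0)$, also $F/(\ell\phi(F))\to0$. Any $L$ that satisfies (\ref{D2}) and grows slowly enough now gives (\ref{D3}).
\end{proof}

The controller states are a centre $x\in\mathbb R^n$ and a level $\ell$. The control input is
\begin{equation}\label{input}
\tau=-\rho\,\sat(y),\qquad \rho=\psi F(\ell),\qquad y=e_f/\psi-x ,
\end{equation}
so that $\|\tau\|_\infty\le\rho$. The adaptive laws are
\begin{align}
&\dot x=-\beta(\ell)\frac{e_f}{\psi}+\omega y,\qquad
\dot\ell=\omega\|y\|-\alpha(\ell-8),\qquad
\omega=\frac{\max\{0,\|y\|-L(\ell)\}}{2L(\ell)-\|y\|}, \label{law}\\
&\text{with}\quad x(0)=e_f(0)/\psi(0),\qquad \ell(0)\ge\max\{8,\|x(0)\|\}. \label{init}
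\end{align}
On the set $\|y\|<2L(\ell)$ the closed loop is measurable in time and locally Lipschitz in the state, and $\ell\ge8$ is preserved. Since $y(0)=0$, there is a unique maximal solution in this set, defined on some interval $[0,T_{\max})$.

\begin{remark}
While $\|y\|\le L$, the level leaks away. When $y$ leaves this ball, the centre of the boundary layer is dragged after the error, and the distance dragged is added to the level. The integral term in $\dot x$ pulls the centre back. The singular weight $\omega$ is borrowed from funnel control \cite{irs} and the leakage is standard \cite{rbf}. Relaxing the target under saturation is related to \cite{berger}.
\end{remark}

Underestimation is dealt with first. The next estimate uses no property of the plant.

\begin{lemma}\label{le:kin}
On $[0,T_{\max})$,
\begin{align}
&\|x\|\le\ell,\qquad \|e_f\|\le\tfrac32\psi\ell\le(\psi^2\rho)^{1/3}, \label{vel}\\
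&\|e(t)\|\le\psi(t)\Big(1+\frac{\|e(0)\|}{\psi(0)}\exp(-\alpha t)\Big). \label{pos}
\end{align}
\end{lemma}
\begin{proof}
As $\ell\ge8$, one has $\|y\|<2\ell^{1/3}\le\ell/2$. Since $e_f/\psi=x+y$, whenever $\|x\|\ge\ell$,
\[
\frac{d}{dt}(\|x\|-\ell)\le-\beta\|x\|+\beta\|y\|+\alpha\ell\le(\alpha-\beta/2)\ell\le0 .
\]
With (\ref{init}) this gives $\|x\|\le\ell$. The rest of (\ref{vel}) follows from $\rho\ge\psi\ell^3/\delta\ge10\psi\ell^3$.

Put $\eta=e/\psi+x/\beta$ and $\Omega_t=\Omega+(\dot\psi/\psi)I$, so that $\alpha I\le\Omega_t\le\Omega$. The terms in $e_f$ cancel in $\dot\eta$, leaving
\[
\dot\eta=-\Omega_t\eta+\frac{\Omega_tx+\omega y}{\beta}-\frac{\beta'\dot\ell}{\beta^2}\,x .
\]
By (\ref{law}), $\omega\|y\|\le\dot\ell+\alpha\ell$ and $|\dot\ell|\le\dot\ell+2\alpha\ell$. Using $\beta'\|x\|\le2\beta$,
\[
\frac{d}{dt}\|\eta\|\le-\alpha\|\eta\|+\frac{3\dot\ell+(\|\Omega\|+5\alpha)\ell}{\beta}.
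\]
Hence $W=\|\eta\|+3\int_\ell^\infty ds/\beta(s)$ satisfies
\[
\dot W\le-\alpha W+(8\alpha+\|\Omega\|)\delta=-\alpha W+\alpha(1-\delta).
\]
Also $W(0)\le\|e(0)\|/\psi(0)+4\delta$, $4\delta\le1-\delta$ and $\|e\|/\psi\le W+\delta$. Integration gives (\ref{pos}).
\end{proof}

To treat overestimation, a Lyapunov function is needed whose derivative involves only the torques of saturated joints. The kinetic energy lacks this property. The construction below is of the type used by Dupuis and Ishii \cite{di} for reflection in polyhedra. For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the $M$-orthogonal projection onto the vectors supported in $S$.

\begin{lemma}\label{le:U}
Let $\mu_1I\le M\le\mu_2I$, $c>0$ and $D=1+\mu_2(c+\mu_1^{-1/2})^2$. Define
\begin{equation}\label{U}
U(w,M)=\Big(\max_S\big\{\|\Pi_Sw\|_M^2+D^{\,n-|S|}\big\}\Big)^{1/2}.
\end{equation}
Then $1\le U^2\le\mu_2\|w\|^2+D^n$. For every maximizing $S$, the vector $v=\Pi_Sw$ satisfies
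\[
\|w-v\|^2\le D^n/\mu_1,\qquad \sgn(v_i)\,w_i\ge c\quad\text{for all }i\in S .
\]
\end{lemma}
\begin{proof}
The bounds on $U$ are immediate. Put $D_S=D^{n-|S|}\ge1$. Comparing $S$ with the full set gives
\[
\mu_1\|w-v\|^2\le\|w\|_M^2-\|v\|_M^2\le D_S .
\]
For $i\in S$, comparing $S$ with $S\setminus\{i\}$ gives
\[
(D-1)D_S\le\|v\|_M^2-\|\Pi_{S\setminus\{i\}}v\|_M^2\le\mu_2v_i^2 .
\]
The last step holds because the middle term is the squared $M$-distance from $v$ to the vectors supported in $S\setminus\{i\}$, and setting $v_i$ to zero produces such a vector. Therefore
\[
\sgn(v_i)w_i\ge|v_i|-\|w-v\|\ge\sqrt{D_S}\Big(\sqrt{(D-1)/\mu_2}-\mu_1^{-1/2}\Big)\ge c .\qedhere
\]
\end{proof}

From here on, $B,B',B_1,\dots$ denote constants, at least one, that depend only on $M,C,g,f,q^d$, the design data $\Omega,\nu,\phi,\beta,L$, and $R$. The value of $B$ may change between occurrences. For given $R$, these constants do not depend on $d_s$, the initial state or the choice of $\psi$.

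Theorem \ref{th:gain} shows that after a finite time the gain exceeds the amplitude of any accurate motion by no more than the margin and a constant.

\begin{theorem}\label{th:gain}
Suppose that on $[t_1,t_2)\subseteq[0,T_{\max})$ one has $\|e\|\le R\psi$, and that some motion satisfies $\|\xi^\circ\|\le R\psi$ and $\|\tau^\circ\|_\infty\le K$ there. Define $\ell_K=\ell_K(t)$ by $F(\ell_K)=\max\{K/\psi(t),F(8)\}$. Then, for $t\in[t_1,t_2)$,
\begin{equation}\label{level}
\ell(t)\le\max\big\{\ell_K+BL(\ell_K),\ B\ell(t_1)\exp(-(t-t_1)/B)\big\}.
\end{equation}
If in addition $t\ge t_1+B\ln\ell(t_1)$, then
\begin{equation}\label{gain}
\rho(t)\le\max\{K,\psi F(8)\}\Big(1+\frac{BL(\ell_K)}{\ell_K}\Big)\le K+\psi\,\phi(K/\psi)+B'\psi ,
\end{equation}
where $\psi=\psi(t)$. The constants do not depend on $K,t_1,t_2$ or the motion.
\end{theorem}
\begin{proof}
\textbf{Step 1: Comparison with the motion.} Write $M=M(q)$ and put
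\[
r=M^{-1}M(q^\circ)e_f^\circ/\psi,\qquad w=y-r .
\]
Then $\|r\|\le\bar r\triangleq(\mu_2/\mu_1)(1+\|\Omega\|)R$ and $\psi M(w+x)=Me_f-M(q^\circ)e_f^\circ$. Take $U=U(w,M)$ from Lemma \ref{le:U} with $c=1+\bar r$.

Each term in the maximum (\ref{U}) is locally absolutely continuous in time. At almost every time, the derivative of the maximum therefore equals that of any maximizing term. Differentiating $\|\Pi_Sw\|_M^2=(Mw)_S^T(M_{SS})^{-1}(Mw)_S$ gives
\[
U\dot U=v^T\frac{d}{dt}(Mw)-\tfrac12v^T\dot Mv .
\]
Now apply (\ref{mom}) to both $q$ and $q^\circ$. The disturbance cancels, and (\ref{law}) yields
\begin{align*}
U\dot U&=v^T\Big(\frac{\tau-\tau^\circ}{\psi}+\Delta\Big)-\omega v^TMy,\\
\Delta&\triangleq\frac{h(t,\xi)-h(t,\xi^\circ)}{\psi}-\frac{\dot\psi}{\psi}M(w+x)-\dot M\Big(x+\frac v2\Big)+\beta M\frac{e_f}{\psi}.
\end{align*}
By Lemmas \ref{le:kin} and \ref{le:U}, the vectors $x,w,v,e_f/\psi$ and $\xi/\psi$ have norm at most $B\ell$. Since $\psi\le1$, Properties 1 and 4 give $\|\dot M\|\le B\ell$. Hence (\ref{lip}) and $\ell\le\delta\beta$ imply
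\[
\|\Delta\|\le B(\ell^2+\ell\beta)\le B_1\ell\beta .
\]
For $i\in S$, Lemma \ref{le:U} gives $\sgn(v_i)y_i\ge c-\bar r=1$, while $v_i=0$ for $i\notin S$. Thus $v^T\tau=-\rho\|v\|_1$, and
\begin{equation}\label{Udot}
U\dot U\le-\big(F(\ell)-B_1\ell\beta(\ell)-K/\psi\big)\|v\|_1-\omega v^TMy .
\end{equation}

\textbf{Step 2: Decrease at high levels.} One has $\|v-y\|\le B$ and $U\le\sqrt{\mu_2}\|y\|+B$. So there is a constant $B_2$ such that
\begin{equation}\label{drag}
\|y\|\ge B_2\quad\Longrightarrow\quad v^TMy\ge\tfrac12\mu_1\|y\|^2\ \text{ and }\ U\le2\sqrt{\mu_2}\|y\| .
\end{equation}
As $L$ is unbounded, one can choose $B_3\ge\max\{B_1,8\}$ with $L(B_3)\ge B_2$.

Fix $t$ and let $\ell^\dagger=\ell_K(t)+B_3$. Consider an instant in $[t_1,t]$ at which $\ell\ge\ell^\dagger$. Since $\beta$ is nondecreasing and $\psi$ is nonincreasing,
\[
F(\ell)-B_1\ell\beta(\ell)=\ell(\ell-B_1)\beta(\ell)\ge F(\ell-B_1)\ge F(\ell_K(t))\ge K/\psi .
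\]
The first term in (\ref{Udot}) is then nonpositive. Moreover, either $\omega=0$ or $\|y\|>L(\ell)\ge B_2$. In both cases, by (\ref{drag}), $A\dot U\le-\omega\|y\|$ with $A=4\sqrt{\mu_2}/\mu_1$. Consequently $Z\triangleq\ell+AU$ satisfies
\begin{equation}\label{Zdot}
\dot Z\le-\alpha(\ell-8)\le-\alpha\ell/2\qquad\text{whenever }\ell\ge\ell^\dagger .
\end{equation}

\textbf{Step 3: Integration.} Since $\|y\|<2L$ and $L\ge1$, there is $B_4$ with
\[
\ell\le Z\le\ell+B_4L(\ell)\le(1+B_4)\ell .
\]
Put $Z^\dagger=\ell^\dagger+B_4L(\ell^\dagger)$. If $Z>Z^\dagger$, then $\ell>\ell^\dagger$, and (\ref{Zdot}) gives $\dot Z\le-\alpha Z/(2+2B_4)$. Therefore
\[
Z(t)\le\max\Big\{Z^\dagger,\ Z(t_1)\exp\Big(-\frac{\alpha(t-t_1)}{2+2B_4}\Big)\Big\}.
\]
From $L'\le1\le L$ one gets $Z^\dagger\le\ell_K+BL(\ell_K)$, which proves (\ref{level}).

For a suitable $B$ and $t\ge t_1+B\ln\ell(t_1)$, the second entry in (\ref{level}) is at most $8$. Since $\ell F'\le4F$ and $L\le\ell$,
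\[
F\big(\ell_K+BL(\ell_K)\big)\le F(\ell_K)\Big(1+\frac{BL(\ell_K)}{\ell_K}\Big)^4\le F(\ell_K)\Big(1+\frac{B_5L(\ell_K)}{\ell_K}\Big).
\]
This is the first inequality in (\ref{gain}). By (\ref{D3}), $B_5FL/\ell\le\phi(F)+B'$ on $[8,\infty)$, which gives the second one when $K/\psi\ge F(8)$. Otherwise $\ell_K=8$, and the middle expression in (\ref{gain}) is a constant times $\psi$.
\end{proof}

\subsection{Stability Analysis}
Here UUB means that the signals are bounded and enter a set independent of the initial state, with transient bounds and entry times that are uniform over bounded sets of initial data satisfying (\ref{init}).

\begin{theorem}\label{th:main}
Let the plant, reference and tolerance satisfy the assumptions of Section II-A, and let the margin $\phi$ satisfy (\ref{test}). Apply (\ref{input})--(\ref{init}) with $\beta,L$ as in (\ref{D1})--(\ref{D3}). Then the following hold for every initial plant state, every bounded disturbance and every $R>0$.
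\begin{enumerate}
\item[(i)] The solution exists for all $t\ge0$, the torque is continuous, and $e,e_f,\rho,\tau$ are UUB. If $\psi$ is constant, so are $x$ and $\ell$.
\item[(ii)] The bounds (\ref{vel}) and (\ref{pos}) hold for all $t\ge0$.
\item[(iii)] If $\psi\equiv\varpi\in(0,1]$, then $\limsup\|e\|\le\varpi$ and
\begin{equation}\label{main}
\limsup\|\tau\|_\infty\le\limsup\rho\le K_R^*+\varpi\,\phi(K_R^*/\varpi)+B\varpi ,
\end{equation}
where $B$ is independent of $d_s$, $\varpi$ and the initial state.
\item[(iv)] If $\psi\to0$, then $\|e\|=O(\psi)$, $\|\dot e\|=O(\psi^{2/3})$ and $\limsup\rho\le K_R^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K_d$ be the essential supremum of $\|\tau^d\|_\infty$. By (\ref{pos}), Theorem \ref{th:gain} applies on $[0,T_{\max})$ to the motion $(q^d,\tau^d)$, with $K=K_d$ and with $R$ replaced by any $R_0\ge1+\|e(0)\|/\psi(0)$.

Suppose $T_{\max}<\infty$. Then $\psi$ is bounded away from zero on $[0,T_{\max})$, so (\ref{level}) bounds $\ell$. Hence $x,y,\xi,\tau$ are bounded, and so is $\dot y+\omega y$. It follows that
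\[
\frac{d}{dt}\big(2L(\ell)-\|y\|\big)\ge\omega\|y\|-2\alpha\ell-\|\dot y+\omega y\| ,
\]
and the right side is positive when $2L-\|y\|$ is below some positive constant. The solution thus stays in a compact subset of its domain, contradicting maximality. So $T_{\max}=\infty$, and Lemma \ref{le:kin} gives (ii). Continuity of $\tau$ is clear from (\ref{input}).

Over a bounded set of initial data, $R_0$ can be chosen uniformly. Then (\ref{level}) bounds $\ell$ uniformly on each finite interval, and (\ref{pos}) gives a uniform time $t_1$ after which $\|e\|\le2\psi$. Apply Theorem \ref{th:gain} again from $t_1$, with $R$ replaced by $2$. After a further uniform time, $\rho\le B\max\{K_d,F(8)\}$ with $B$ independent of the initial data. Together with (\ref{input}), (\ref{vel}) and (\ref{pos}), this proves (i).

Now let $K>K_R^*$. By (\ref{Kstar}), some motion has $\|\xi^\circ\|\le R\psi$ and $\|\tau^\circ\|_\infty\le K$ for all large $t$. Theorem \ref{th:gain}, with $R$ replaced by $\max\{R,2\}$, gives (\ref{gain}) for all large $t$.

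\textbf{Case (1):} $\psi\equiv\varpi$. Letting $K\downarrow K_R^*$ in the last expression of (\ref{gain}) proves (\ref{main}). The bound on $e$ follows from (\ref{pos}).

\textbf{Case (2):} $\psi\to0$. Here $\ell_K(t)\to\infty$ and $L(\ell_K)/\ell_K\to0$. The first inequality in (\ref{gain}) gives $\limsup\rho\le K$, and one lets $K\downarrow K_R^*$. The rates follow from (\ref{vel}), (\ref{pos}) and the boundedness of $\rho$.
\end{proof}

\begin{remark}
The controller does not use $R$, so one tuning serves all $R$ at once. In (iv) the normalized states $x,\ell$ may grow, although $\psi x$ and $\psi\ell$ tend to zero. If $C,g,f$ are only continuous, then (\ref{lip}) holds with $\theta(1+\|\xi\|^2)$ on the right. For constant $\psi$, the same proof then gives (i)--(iii) for every maximal solution, with $B$ depending also on $\varpi$.
\end{remark}

\textbf{Special Case:} For $\Omega=I$, $\nu=0$ and $\psi\equiv\varpi$, conditions (\ref{D1}) and (\ref{D2}) hold for
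\begin{equation}\label{explicit}
\beta(\ell)=5\ell(\ln\ell)^2,\qquad L(\ell)=(\ln\ell)^{1/3}.
\end{equation}
Here $FL/\ell=5^{1/3}F^{2/3}\ln\ell\le F^{2/3}\ln F$. The first inequality in (\ref{gain}), which does not use (\ref{D3}), gives
\begin{equation}\label{explicit2}
\limsup\rho\le K_R^*+B\varpi^{1/3}(K_R^*)^{2/3}\ln(2+K_R^*/\varpi)+B\varpi .
\end{equation}

\subsection{Necessity of the Margin Condition}
Fix a plant, a reference and an initial state. A \emph{causal controller} is a map that assigns to each bounded $d_s$ a motion $(q,\tau)$ on $[0,\infty)$ from that state, such that the motion on $[0,t]$ depends only on $d_s$ on $[0,t]$. This allows knowledge of the model, unlimited memory and measurement of the disturbance. RARC is causal because its solutions are unique.

\begin{theorem}\label{th:low}
Let $\psi\equiv\varpi$ and $R>0$. Consider the plant $M\ddot q+d_s=\tau$ with any constant positive definite $M$. Suppose that a causal controller and a margin $\phi$ satisfy
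\begin{equation}\label{hyp}
\limsup\|\tau\|_\infty\le K_R^*+\phi(K_R^*)\qquad\text{for every bounded }d_s .
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $\sup_{d_s}\limsup\|\dot e\|=\infty$;
\item[(b)] if (\ref{test}) fails, then also $\sup_{d_s}\limsup\|e\|=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The disturbance escalates until the controller spends too much, a familiar device in lower bounds for online algorithms such as \cite{bkp}. Let $u$ be the first coordinate vector and $\zeta=\mu_1R\varpi/2$. Take $d_s=-M\ddot q^d-p(t)u$ with a scalar $p$. Then $X=u^TMe$ satisfies
\begin{equation}\label{X}
\ddot X=\tau_1+p .
\end{equation}

\textbf{Step 1: Construction of the disturbance.} A \emph{program} is a finite list of stages. Each stage has a load $k$ and an allowance $G\ge\phi(k+\zeta)+\zeta+1$. The first stage is idle: it has $k=1$, $G=G_0\triangleq\phi(1+\zeta)+\zeta+1$, and $p=0$ for one time unit. Every other stage has $k\ge2$ and consists of three parts:
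\begin{itemize}
\item a pulse, with $p=6(k+G)$ for a time $\zeta/(6(k+G))$;
\item a plateau, with $p=k$ for a time $\zeta/(3G)$;
\item a wait, with $p=k$ for a chosen time $T\ge0$.
\end{itemize}
The successor of such a stage must have load at least $k+3G$. A stage is \emph{passed} if $\|\tau\|_\infty\le k+G$ almost everywhere during it.

Run the stages in order until one has been completed without being passed, or the list ends. Then pause with $p=0$ for a time $\zeta$, and start a new run. By causality this defines $p$ recursively on $[0,\infty)$. It is bounded because the program is finite.

\textbf{Step 2: Infinitely many runs pass every stage.} Let $\bar k$ be the largest load reached in infinitely many runs, and let $\bar G$ be its allowance. Late runs contain no larger load.

Define a Lipschitz function $z$ with values in $[0,\zeta]$ as follows. It is zero in idle stages, and it rises from $0$ to $\zeta$ with slope $p$ in each pulse. If the stage is not the last of its run, $z$ falls to $0$ with slope $-3G$ on the plateau and stays there during the wait. Otherwise $z$ stays at $\zeta$ until the pause, during which it falls with slope $-1$. The spacing of the loads gives $|p-\dot z|\le\bar k$ for all large $t$.

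Let $\dot z_1=z-z_1$ with $z_1(0)=0$, so that $|z_1|,|\dot z_1|\le\zeta$. Then
\[
e^\circ=z_1M^{-1}u,\qquad \tau^\circ=(\dot z-p-\dot z_1)u
\]
is a motion with $\|\xi^\circ\|\le\sqrt2\,\zeta/\mu_1\le R\varpi$. Hence $K_R^*\le\bar k+\zeta$, and (\ref{hyp}) gives $\limsup\|\tau\|_\infty<\bar k+\bar G$. All late stages of load $\bar k$ are therefore passed. By maximality, $\bar k$ is the last load of the program. A run reaches that stage only by passing all earlier ones, which proves the claim.

By (\ref{X}), in a passed stage other than the idle one, $\dot X$ increases monotonically by at least $5\zeta/6$ during the pulse. It loses at most $\zeta/3$ during the plateau and at most $GT$ during the wait. The net gain before the wait is thus at least $\zeta/2$.

\textbf{Step 3: Proof of (a).} Take a program with $N$ stages after the idle one, all with $T=0$. In each fully passed run, $\dot X$ gains at least $N\zeta/2$. Hence $\limsup\|\dot e\|\ge N\zeta/(4\mu_2)$, and $N$ is arbitrary.

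\textbf{Step 4: Proof of (b).} Suppose that (\ref{test}) fails and that $\limsup\|e\|\le E$ for all $d_s$. Then $|X|\le\bar X\triangleq\mu_2(E+1)$ for large $t$. For $j\ge1$ put
\[
G_j=\phi(2^{j+1}+\zeta)+\zeta+1,\qquad m_j=\big\lfloor 2^j/(3G_j)\big\rfloor .
\]
Since $\phi$ is nondecreasing, the failure of (\ref{test}) gives $\sum_j4^j/\phi(2^j)^3=\infty$. Also $G_j=O(\phi(2^{j+2}))$, so $\sum_j4^j/G_j^3=\infty$. The terms with $m_j=0$ are at most $27\cdot2^{-j}$, and for the others $m_j\ge2^j/(6G_j)$. Therefore
\begin{equation}\label{div}
\sum_j\frac{m_j^2}{G_j}=\infty,\qquad\text{and hence also}\qquad \sum_jm_j=\infty .
\end{equation}

Let block $j$ consist of $m_j$ stages with allowance $G_j$ and loads $2^j+3iG_j$, $0\le i<m_j$. Its last stage has wait $T=m_j\zeta/(4G_j)$, and the other waits are zero. Each load satisfies $k+3G_j\le2^{j+1}$, so the idle stage followed by consecutive blocks is a program.

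During a passed block, $\dot X$ never falls below its value at the start of the block. Throughout the final wait it exceeds that value by at least $m_j\zeta/4$. If the block starts with $\dot X\ge0$, it therefore raises $X$ by at least $m_j^2\zeta^2/(16G_j)$.

In a late passed idle stage, $|X|\le\bar X$ and $|\ddot X|\le1+G_0$. By the mean value theorem, the stage ends with $\dot X\ge-(2\bar X+1+G_0)$. Using (\ref{div}), choose $j_1<j_2$ with
\[
\sum_{j=1}^{j_1}\frac{m_j\zeta}{4}\ge2\bar X+1+G_0,\qquad
\sum_{j=j_1+1}^{j_2}\frac{m_j^2\zeta^2}{16G_j}>2\bar X .
\]
Apply Step 2 to the program made of the idle stage and blocks $1,\dots,j_2$. In a late fully passed run, $\dot X\ge0$ after block $j_1$. The remaining blocks then raise $X$ by more than $2\bar X$, which contradicts $|X|\le\bar X$.
\end{proof}

\begin{corollary}
Fix $\psi\equiv\varpi$, $R>0$ and a margin $\phi$. Condition (\ref{test}) holds if and only if some causal control law has the following property. For every plant and reference of Section II-A there are constants $E,B$ such that, for all bounded $d_s$,
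\[
\limsup\|e\|\le E,\qquad \limsup\|\tau\|_\infty\le K_R^*+\phi(K_R^*)+B .
\]
In particular, $\phi(k)=(1+k)^{2/3}(\ln(2+k))^p$ with $p\ge0$ is attainable if and only if $p>1/3$.
\end{corollary}
\begin{proof}
For sufficiency, apply Theorem \ref{th:main} with the margin $k\mapsto\phi(\varpi k)/\varpi$, which also satisfies (\ref{test}). For necessity, Theorem \ref{th:low}(b) shows that $\phi+B$ satisfies (\ref{test}). So does $\phi$, because $\phi+B\le(1+B/\phi(0))\phi$.
\end{proof}

\textbf{Comparison with existing laws:} Part (i) of Theorem \ref{th:main} gives for RARC the conclusion that \cite[Theorem 2]{roy} states for ASRC. Parts (ii)--(iv) have no counterpart there. ASRC freezes its gains inside the boundary layer. A run that starts on the reference with $\tau^d=0$ therefore keeps its initial gains forever, however large they are, although $K_R^*=0$. RARC forgets a large level in a time proportional to its logarithm.

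Designs of the type in \cite{obeid}, \cite{cruz}, \cite{bir}, \cite{dads} can confine $e_f$ or $\xi$ to a set independent of the disturbance, which RARC does not do for constant $\psi$. By Theorem \ref{th:low}(a), no design with that property satisfies (\ref{hyp}) for any margin. RARC keeps the prescribed position bound and attains every margin compatible with it on this class of plants.

\section{Application: Nonholonomic WMR}
The following illustration is analytical; no experiment is reported.

\subsection{Scenario}
The reduced WMR model in \cite{roy} is
\[
M_R\ddot q_R+f(\dot q_R)+d_s=\tau ,
\]
where $q_R\in\mathbb R^2$ holds the wheel angles and $M_R$ is constant. A circular path corresponds to constant desired wheel speeds. The reference angles are then unbounded, but $h$ does not depend on them, so (\ref{lip}) and the subsequent results remain valid.

Take $f=0$, and let the first wheel carry a load with a superposed vibration:
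\[
d_s=(D_0+D_1\sin\omega_dt)\,[1~~0]^T,\qquad D_0\ge0,\quad \omega_d\ge1,\quad 0\le D_1\le\mu_1\varpi\omega_d .
\]
RARC is applied with $\Omega=I$, $\psi\equiv\varpi$ and the functions (\ref{explicit}).

\subsection{Results and Comparison}
The input $\tau^\circ=[D_0~~0]^T$ admits the error $e^\circ=D_1\omega_d^{-2}\sin(\omega_dt)M_R^{-1}[1~~0]^T$, for which $\|\xi^\circ\|\le\varpi$. Conversely, along any motion with bounded $\dot e^\circ$, the first torque has long-run average $D_0$. Hence $K_1^*=D_0$, and (\ref{pos}) and (\ref{explicit2}) give
\[
\limsup\|e\|\le\varpi,\qquad
\limsup\rho\le D_0+B\varpi^{1/3}D_0^{2/3}\ln(2+D_0/\varpi)+B\varpi .
\]
These bounds do not depend on $D_1$ or $\omega_d$. A switching gain that dominates the disturbance must be at least $D_0+D_1$, which is unbounded over this family.

\section{Conclusions}
For the EL systems considered and a constant tolerance, condition (\ref{test}) describes exactly how much overestimation a prescribed position accuracy requires. RARC attains every admissible margin with a continuous torque and without plant data, and a deterministic causal controller that knows the model attains no other margin on the whole class.

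The constant $B$ has not been optimized and may be very large when $L$ grows slowly. Measurement noise, sampling and randomized controllers are not covered. The upper bound is proved for the largest joint torque; whether the same threshold is attainable in the Euclidean norm for $n\ge2$ remains open.

\end{document}
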